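# Entropy Maximizing Subsequences: Aperiodicity at Every Constant Deletion Rate and Their Shape at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random binary string of length $n$ loses $k$ bits in a deletion channel, and a subsequence of length $m=n-k$ is received. It has been conjectured that the alternating subsequences leave the largest posterior entropy on the input. This is known for one and two deletions. We study the maximizers when the number of deletions is unbounded.

We first prove that, at every constant deletion rate in $(0,1)$, every subsequence of fixed period misses the maximal entropy by $\Omega(n)$. In a maximizer, substrings of any fixed period have length $O(\log n)$.

Next, for $2\le k\le\varepsilon n$ with $\varepsilon$ a small constant, we determine the maximal entropy up to $O(k^3n^{-2}\log(n/k))$. When $k\to\infty$ and $k=o(n)$, every maximizer consists of $(0.955\ldots+o(1))k$ alternating segments, almost all of asymptotically equal length.

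Finally, for all large $m$, we disprove the conjecture that the alternating strings minimize the autocorrelation coefficient of hidden word statistics, and we treat deletion rates tending to one. Together these results give a single $m_0$ such that, for $m\ge m_0$ and every $n>m$, the alternating strings are maximizers only in the two known cases.

## I. Introduction

Parties to a quantum key exchange estimate their error rate by publishing a sample of the key. If the sampled positions are kept secret, an eavesdropper sees only a subsequence. Atashpendar, Roscoe and Ryan [1] asked how much this subsequence reveals, and found that the answer depends on its form as well as its length.

Let $Y$ be uniform on $\{0,1\}^n$, and let $x$ be the string read off at $m$ uniformly random positions. The posterior probability of a supersequence $y$ is proportional to the number $\omega_x(y)$ of embeddings of $x$ in $y$. The same posterior arises for the i.i.d. deletion channel with uniform input. Write $H_n(x)$ for its entropy.

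Experiments in [1] suggested that $H_n(x)$ is smallest for the constant strings and largest for the alternating strings. Atashpendar et al. [2] studied minimization for single and double deletions, and left maximization open. A companion paper [3] expressed the leakage for fixed $m$ and $n\to\infty$ through an autocorrelation coefficient $\kappa^2(x)$, and conjectured that the alternating strings minimize it.

This work concerns the maximization problem: which samples leak the least?

### A. Results and Contributions

Put $k=n-m$ and $H^*_{n,m}=\max_x H_n(x)$.

*Constant rates.* Suppose that $k/n$ is bounded away from $0$ and $1$. If $x$ has a substring of length $\ell$ and period $q$, then $H_n(x)\le H^*_{n,m}-c\ell+C\ln n$. The positive constants depend on $q$ and on the bounds on the rate (Theorem IV.1). So the conjecture cannot be repaired at any constant rate by substituting another periodic pattern. The reason is that the channel loses track of position inside a periodic string, which allows a sparse set of extra letters to be hidden there almost for free.

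*Low rates.* For $2\le k\le\varepsilon n$ we give an asymptotic formula for $H^*_{n,m}$, a string attaining it within the error term, and a structure theorem for all maximizers (Theorem V.1). Let
$$\gamma=\ln(729/256)=1.046\ldots$$
When $k\to\infty$ and $k=o(n)$, a maximizer alternates except at about $k/\gamma$ repeated letters, and almost all spacings between these are about $\gamma n/k$.

*High rates.* For all large $m$, a string built from the block $\mathtt{100110}$ has a smaller autocorrelation coefficient than the alternating strings. Strings built from this block also have larger entropy whenever $m$ is large and $m/n$ is small (Theorem VI.1).

The three ranges cover every $n$. They show that, beyond an absolute length $m_0$, the alternating strings are maximizers exactly when $k\le2$ (Corollary VI.5).

### B. Structure

Section II reviews related work, and Section III fixes the notation. Sections IV, V and VI treat constant, low and high deletion rates. Section VII lists open problems, and the Appendix evaluates two integrals.

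## II. Related Work

The alternating strings maximize the entropy for a single deletion [4], [5]. Singhvi, Sabary, Bar-Lev and Yaakobi [5] corrected the two-deletion count of [2] by observing that an inserted pair $\mathtt{01}$ can slide along a whole alternating segment. They also asked for the maximizers at two or more deletions. Ma and Zhang [6] proved that the alternating strings are the unique maximizers for two deletions. For three deletions they verified this up to $m=12$ and conjectured it in general. Section V builds on the run-based clustering of [2] and the sliding pairs of [5].

The coefficient $\kappa^2$ comes from the hidden word statistics of Flajolet, Szpankowski and Vallée [7]. Janson and Szpankowski [8] studied growing patterns by orthogonal decomposition, and bounded the first-order variance of the alternating pattern using hypergeometric variables. Section VI uses both ideas.

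Averages over outputs have received more attention than extreme outputs. Kanoria and Montanari [9] expanded the channel capacity at small deletion probability by accounting for local ambiguities, and Section V is in the same spirit. Jeong and Pernice [10] proved that uniform inputs have a positive information rate at every deletion probability below one.

That a defect in a periodic string is hard to locate underlies lower bounds for trace reconstruction [11]. The form needed in Section IV is obtained with the argument of the zero-two law [12], [13].

## III. Framework

**Notation.** Logarithms are natural, and $\Sigma=\{0,1\}$. Unless $p$ is introduced separately, we put $p=m/n$ and $\delta=k/n$. A *substring* consists of consecutive letters, and a *run* is a maximal constant substring. A *maximizer* is a string $x\in\Sigma^m$ with $H_n(x)=H^*_{n,m}$.

**Masks and entropy.** The posterior is $P_x(y)=\omega_x(y)/\mu_{n,m}$, where $\mu_{n,m}=\binom nk2^k$. To sample $Y\sim P_x$, choose a uniform $m$-subset $\pi\subseteq[n]$, *plant* $x$ at these positions, and *insert* independent uniform bits elsewhere. Given $Y$, the mask $\pi$ is uniform among the embeddings of $x$. Hence
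$$H_n(x)=\ln\mu_{n,m}-\mathbb E\ln\omega_x(Y),\qquad \mathbb E\ln\omega_x(Y)=H(\pi\mid Y).\tag{1}$$
The *leakage* is $L_n(x)=n\ln2-H_n(x)=D(P_x\Vert U)$, where $U$ is the uniform law.

**Gaps.** Let $g_0,\dots,g_m$ count the inserted bits before, between and after the planted letters. They form a uniform weak composition of $k$. For distinct gaps, and nonnegative integers with sum $j$,
$$\Pr(g_{i_1}\ge j_1,\dots,g_{i_r}\ge j_r)=\delta_j\le\delta^j,\tag{2}$$
where $\delta_j=\binom kj/\binom nj$ for $j\le k$, and $\delta_j=0$ for $j>k$.

**Lemma III.1.** For $m\le n\le n'$ we have $0\le L_n(x)-L_{n'}(x)\le\ln\binom{n'}n$.

*Proof.* A sample of length $n'$ is obtained from one of length $n$ by inserting uniform bits at a uniform set of $n'-n$ positions. Given this set, its entropy is $H_n(x)+(n'-n)\ln2$. The set has entropy $\ln\binom{n'}n$. ∎

For every $t\in(0,1]$ we have $\ln\binom{n'}j\le j\ln(1/t)+tn'$. Consequently, if $p\in(0,1)$ is fixed and $R\ge\ell$ is a random length with $\mathbb E|R-\ell/p|=o(\ell)$, then
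$$\mathbb E L_R(x)=L_{\lceil\ell/p\rceil}(x)+o(\ell)\qquad\text{uniformly in }x\in\Sigma^\ell.\tag{3}$$

## IV. Periodic Subsequences at Constant Deletion Rates

**Theorem IV.1.** For every $\varepsilon\in(0,1/2)$ and $q\ge1$ there are $c,C>0$ with the following property. If $\varepsilon n\le m\le(1-\varepsilon)n$, and $x\in\Sigma^m$ has a substring of length $\ell$ with period $q$, then
$$H_n(x)\le H^*_{n,m}-c\ell+C\ln n.$$

We will shorten the periodic substring and restore its length with sparse random letters. Shortening saves leakage in proportion to the number of letters removed. The new letters cost much less.

### A. The Leakage Rate of a Periodic String

Fix $p\in(0,1)$ and $w\in\Sigma^q$. Constants in this and the next subsection may depend on both.

Let $\nu^p_x$ be the law of the string obtained as follows. Independently before each letter of $x$, insert $j$ uniform bits with probability $p(1-p)^j$. Define
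$$\mathcal L_p(x)=\frac{|x|}{p}\ln2-H(\nu^p_x).$$
Appending one more such gap changes the entropy by $O(1)$. Conditional on its length, the resulting string has law $P_x$, and the length has entropy $O(\ln|x|)$. Thus (3) gives
$$\mathcal L_p(x)=L_{\lceil\ell/p\rceil}(x)+o(\ell)\qquad\text{uniformly in }x\in\Sigma^\ell.\tag{4}$$
Appending $j$ letters to $x$ changes $\mathcal L_p(x)$ by $O(j)$, because the output of these letters has entropy $O(j)$.

**Lemma IV.2.** The limit $\lambda(p)=\lim_{r\to\infty}\mathcal L_p(w^r)/(rq)$ exists, is positive, and is nondecreasing in $p$.

*Proof.* The entropy $H(\nu^p_{w^r})$ is subadditive in $r$, so the limit exists. Monotonicity follows from (4) and Lemma III.1.

For positivity, write the letters as signs and take $n=\lceil rq/p\rceil$. Let $T$ be the sum of $b$ consecutive letters of $Y\sim P_{w^r}$. Under $U$, such a sum has mean $0$ and second moment $b$.

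If the letters of $w$ sum to zero, the planted part of $T$ has modulus at most $q$. Then $\mathbb ET^2\le q^2+(1-p+o(1))b$. Otherwise $|\mathbb ET|\ge(p-o(1))b/q-2q$.

So, for a large fixed $b$, every block of $b$ letters is bounded away from uniform in total variation. Pinsker's inequality and subadditivity of entropy over disjoint blocks give $L_n(w^r)=\Omega(n)$. ∎

### B. Hiding Letters in a Periodic String

Write $\nu=\nu^p_w$. A product of measures denotes the law of the concatenation of independent strings.

**Lemma IV.3.** $\Vert\nu^{r+1}-\nu^r\Vert_1\to0$ as $r\to\infty$.

*Proof.* The string $ww$ has positive probability under both $\nu$ and $\nu^2$. Let $\tau$ be a point mass at $ww$, of weight $\theta>0$, dominated by both measures. Put $A=(\nu+\nu^2)/2$.

Since $\nu^3\ge\tau\nu$ and $\nu^3\ge\tau\nu^2$, we can write $\nu^3=\tau A+\sigma$, where $\sigma\ge0$ has mass $1-\theta$. The measure $A$ commutes with $\nu$, so
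$$\nu^{3(J+1)}=\tau\nu^{3J}A+\sigma\nu^{3J}.$$
By induction, $\nu^{3J}=\sum_j\sigma_{J,j}A^j$, where $\sigma_{J,j}\ge0$ has mass $\binom Jj\theta^j(1-\theta)^{J-j}$.

Now $A^j=2^{-j}\sum_i\binom ji\nu^{j+i}$, and hence $\Vert A^j\nu-A^j\Vert_1=O((j+1)^{-1/2})$. This proves the claim along $r=3J$. The norm in the statement is nonincreasing in $r$. ∎

Suppose that $u$ arises from $w$ by inserting bits before its letters. Every $y$ in the support of $\nu_u=\nu_u^p$ satisfies $\nu(y)\ge c^{|y|}$. Therefore
$$D(\nu_u\Vert\nu)=O(|u|).\tag{5}$$

**Lemma IV.4.** For each such $u$, $D(\nu^M\nu_u\nu^M\Vert\nu^{2M+1})\to0$ as $M\to\infty$.

*Proof.* Let $\varphi=d\nu_u/d\nu$, and let $B_{-M},\dots,B_M$ be independent with law $\nu$. The likelihood ratio in question is
$$\Lambda_M=\mathbb E[\varphi(B_0)\mid B_{-M}\cdots B_M],$$
where we condition only on the concatenation.

For fixed $J$, Lemma IV.3 shows that $\nu^M\nu_u\nu^M$ is within $o(1)$ of
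$$\frac1J\sum_{j=1}^J\nu^{M+j}\nu_u\nu^{M-j}$$
in $\ell^1$. This average is within $\mathbb E|J^{-1}\sum_{j=1}^J\varphi(B_j)-1|$ of $\nu^{2M+1}$. The law of large numbers now gives $\Lambda_M\to1$ in $L^1$.

By Jensen's inequality, $\Lambda_M\ln\Lambda_M$ lies between $-1/e$ and a conditional expectation of $\varphi(B_0)\ln\varphi(B_0)$. The latter variable is integrable by (5). So the variables $\Lambda_M\ln\Lambda_M$ are uniformly integrable, and their means tend to zero. ∎

**Lemma IV.5.** There is $\rho>0$ such that
$$\min_{z\in\Sigma^\ell}\mathcal L_p(z)\le(1-\rho/2)\lambda(p)\ell+o(\ell).$$

*Proof.* Let $X_1,\dots,X_r$ be independent with law $\nu_w^{1-\rho}$. Given these, draw independent $B_i\sim\nu^p_{X_i}$. Put $X=X_1\cdots X_r$ and $Y=B_1\cdots B_r$.

The two rounds of insertions compose, so $Y\sim\nu_{w^r}^{p(1-\rho)}$. Since $\mathbb E|X|=rq/(1-\rho)$,
$$\mathbb E\mathcal L_p(X)=\mathcal L_{p(1-\rho)}(w^r)+I_r,\qquad I_r=I(X_1,\dots,X_r;Y).\tag{6}$$
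Independence gives $I_r\le\sum_iI(X_i;Y\mid X_j,\ j\ne i)$.

Fix $M$, and consider an index $M<i\le r-M$. The corresponding term can only increase if $Y$ is replaced by the concatenation $B_{i-M}\cdots B_{i+M}$ together with all the other blocks. Those other blocks are conditionally independent of this window and of $X_i$, so they can be dropped.

Mutual information is at most the mean divergence from any reference law. As reference, take the law of the window with $X_i$ replaced by $w$. The divergence is zero if $X_i=w$. It is always $O(|X_i|)$, by (5) and data processing. Three cases remain.

- The case $|X_i|\ge q+2$ contributes $O(\rho^2)$.
- The case where $|X_i|=q+1$ and another $X_j$ in the window differs from $w$ contributes $O(M\rho^2)$.
- In the last case $|X_i|=q+1$ and all other $X_j$ in the window equal $w$. This contributes at most $q\rho\,\epsilon_M$, where $\epsilon_M\to0$ by Lemma IV.4.

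The $2M$ boundary terms are bounded independently of $r$. Thus
$$\limsup_{r\to\infty} I_r/(rq)\le\rho\epsilon_M+O(M\rho^2).$$
Choose $M$, and then $\rho$, to make this at most $\rho\lambda(p)/2$.

Take $r=\lfloor(1-\rho)\ell/q\rfloor$. By (6) and Lemma IV.2,
$$\mathbb E\mathcal L_p(X)\le(1-\rho)(1+\rho/2)\lambda(p)\ell+o(\ell).$$
Trimming or padding $X$ to length $\ell$ changes this expectation by $O(\sqrt\ell)$. ∎

### C. Replacing a Periodic Substring

*Proof of Theorem IV.1.* Write $x=x'vx''$, where $v$ is the periodic substring. Split $Y$ into three parts, the middle one consisting of $v$ and its $\ell+1$ gaps. Let $R$ be the length of the middle part.

Given their lengths, the parts are independent, and the middle one has entropy $H_R(v)$. The lengths have entropy at most $2\ln(n+1)$, and their law does not depend on $v$. So, for every $z\in\Sigma^\ell$,
$$H_n(x'zx'')-H_n(x)\ge\mathbb E[L_R(v)-L_R(z)]-2\ln(n+1).$$

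It suffices to find $c>0$ and $\ell_0$ such that, for $\ell\ge\ell_0$, some $z$ makes the expectation at least $c\ell$. If these did not exist, there would be a sequence with $\ell\to\infty$ along which the largest expectation is $o(\ell)$. Pass to a subsequence on which $m/n\to p\in(0,1)$ and the first $q$ letters of $v$ form a fixed word $w$.

The gaps are exchangeable with a fixed sum, so they are negatively correlated. Their variances are bounded by (2). Hence $\mathbb E|R-\ell/p|=o(\ell)$. By (3), (4) and Lemmas IV.2 and IV.5, the largest expectation is at least $\rho\lambda(p)\ell/2-o(\ell)$. This is a contradiction. ∎

## V. Entropy Maximization at Low Deletion Rates

Cut $x$ between every two equal adjacent letters. This divides it into $N$ alternating *segments*, of lengths $\ell_1,\dots,\ell_N$. For $k\ge2$ put
$$\ell^*=\frac{\gamma(n-1)}{k-1},\qquad S=\frac m{\ell^*},\qquad\eta=\delta\ln\frac1\delta.$$
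For small $\delta$ we have $\ell^*=\Theta(1/\delta)$ and $S=\Theta(k)$. Also $\delta_2=\gamma\delta/\ell^*$. All implied constants in this section are absolute.

Let $h(s)=s\ln s-s+1$. Choose a positive integer $N^\circ$ minimizing $Nh(S/N)$, and call the minimum $h^*$. Then $N^\circ\in\{\lfloor S\rfloor,\lceil S\rceil\}$. Since $h(s)\le(s-1)^2$,
$$h^*\le(\lceil S\rceil-S)^2/\lceil S\rceil\le1.\tag{7}$$
Let $x^\circ$ be a string with $N^\circ$ segments whose lengths differ by at most one.

**Theorem V.1.** There is $\varepsilon>0$ such that, for $2\le k\le\varepsilon n$,
$$H^*_{n,m}=\ln\binom nk+\frac\delta4\left[4k\ln2-\frac{\gamma(k-1)}2-\min_{N\in\mathbb Z_{\ge1}}\Big\{\gamma(N-1)+(k-1)\ln\frac nN\Big\}\right]+O(k\delta\eta).$$
The same formula holds for $H_n(x^\circ)$. Every maximizer satisfies
$$\sum_{i=1}^N\Big(\sqrt{\ell_i/\ell^*}-1\Big)^2=O(1/k+k\eta).$$

Two sources of ambiguity compete. A longer run makes a single insertion harder to locate, while a longer segment makes an inserted pair harder to locate.

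### A. Embeddings Within Runs

Consider a run of $x$ with letter $b$ and length $r$. Its *block* is the substring of $Y$ from its first to its last planted letter, extended on both sides through all adjacent $b$'s. Different runs have disjoint blocks.

Let $e$ count the inserted $b$'s in the block. The number of embeddings that keep each run in its block is
$$\omega_0=\prod_{\text{runs}}\binom{r+e}r.$$

**Lemma V.2.** There is a number $u=\delta\ln2+\gamma\delta_2/8+O(\delta^3)$, independent of $x$, such that
$$\mathbb E\ln\omega_0\ge mu+\frac{\gamma\delta}4(N-1)-O(\delta^2N).$$
Equality holds up to $O(\delta^2N)$ if all runs have length at most two.

*Proof.* For $r=1$, the block extends by at least $i$ letters to the left and $j$ to the right with probability $2^{-i-j}\delta_{i+j}$. Hence
$$\Pr(e\ge1)=\delta-\delta_2/4,\qquad\Pr(e\ge2)=3\delta_2/4+O(\delta^3),$$
and $\Pr(e\ge j)\le(j+1)\delta^j$. So $u=\mathbb E\ln(1+e)$ has the stated value.

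For $2\le r\le11$, (2) gives
$$\mathbb E\ln\binom{r+e}r=\frac\delta2(r+1)\ln(r+1)+O(\delta^2).$$
By convexity, $(r+1)\ln(r+1)\ge2r\ln2+\gamma(r-1)/2$, with equality at $r=1,2$.

For $r\ge12$, divide the run into groups of between $6$ and $11$ letters. Assign to each group the gaps that follow its letters. If these gaps contain exactly one bit, and it equals $b$, the group supplies a factor of at least $7$. The expectation is therefore at least $r(\frac\delta2\ln7-O(\delta^2))$. This suffices, because $\ln7>\ln(27/4)=2\ln2+\gamma/2$.

Sum over the runs, using $\sum(r-1)=N-1$. ∎

### B. Embeddings from Sliding Pairs

Call a gap between letters $b$ and $\bar b$ *regular* if its content has the form $b^i\bar b^j$. Call it a *pair* if its content is exactly $\bar bb$. An irregular gap contains at least two bits. A pair has probability $(\delta_2-\delta_3)/4$.

Put $s_i=\ell_i/\ell^*$ and $\Delta(x)=\sum_i\tilde h(s_i)$, where $\tilde h(s)=h(s)$ for $s\le20$ and $\tilde h(s)=s$ otherwise. Note that $\tilde h(s)\ge(\sqrt s-1)^2$. Finally, let
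$$\Phi=mu+\frac{\gamma\delta}4(S\ln\ell^*+S-1).$$

**Lemma V.3.** For every $x\in\Sigma^m$,
$$\mathbb E\ln\omega_x(Y)\ge\Phi+\frac{\gamma\delta}4(1-O(\eta))\Delta(x)-O(k\delta\eta).$$

*Proof.* Cut each segment longer than $20\ell^*$ into *pieces* with lengths between $10\ell^*$ and $21\ell^*$. Every other segment is a single piece. There are at most $N+O(k)$ pieces.

Take a piece of length $\ell\ge4$. Its *core* is obtained by removing its first and last letters. Each core letter is a run of $x$.

Suppose that one of the $\ell-3$ gaps inside the core is a pair and that the others are regular. The corresponding part of $Y$ then has $\ell$ runs: the $\ell-2$ blocks and the two letters of the pair. We can embed the core by omitting any two adjacent runs and choosing one letter from each remaining run.

If both omitted runs have length one, the number of choices equals the core's contribution to $\omega_0$. Let $F$ count the core blocks of length greater than one. The piece therefore multiplies the lower bound $\omega_0$ by at least $\max(1,\ell-1-2F)$. Factors from different pieces multiply, since they use disjoint parts of $Y$.

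Concavity gives $\ln\max(1,\ell-j)\ge(1-j/(\ell-1))\ln\ell$ for $j\ge0$. Let $F_i'$ count the irregular core gaps other than gap $i$. The logarithm of the extra factor is at least
$$\ln\ell\sum_i\mathbf 1[\text{gap }i\text{ is a pair}]\Big(1-F_i'-\frac{1+2F}{\ell-1}\Big).$$
If our supposition fails, we take the factor to be one. The bound still holds, because every summand is then nonpositive.

By (2), the indicator times $F_i'$ has mean $O(\ell\delta^4)$, and the indicator times $F$ has mean $O(\ell\delta^3)$. As $\ell=O(1/\delta)$, the piece contributes at least $\frac{\delta_2}4\ell\ln\ell-O(\delta\eta)$ in expectation. This also holds trivially for $\ell\le3$.

With Lemma V.2, we obtain
$$\mathbb E\ln\omega_x(Y)\ge mu+\frac{\gamma\delta}4\Big(N-1+\sum_{\text{pieces}}\frac\ell{\ell^*}\ln\ell\Big)-O((N+k)\delta\eta).$$
An uncut segment contributes $s_i\ln\ell^*+s_i\ln s_i$ to the sum. A cut segment contributes at least $s_i\ln\ell^*+s_i\ln10$. Thus the expression in parentheses is at least $S\ln\ell^*+S-1+\Delta(x)$.

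Finally, $1\le2s+2(\sqrt s-1)^2$ gives $N\le2S+2\Delta(x)$. ∎

### C. Recovering the Alignment

We now show that $x^\circ$ has no other significant ambiguity.

**Lemma V.4.** $\mathbb E\ln\omega_{x^\circ}(Y)\le\Phi+\frac{\gamma\delta}4h^*+O(k\delta\eta)$.

*Proof.* Write $x=x^\circ$. Let $Z_j$ be the index of the run of $Y$ containing the $j$-th planted letter. Any mask with the same vector $Z$ keeps each run of $x$ in its block. Hence
$$H(\pi\mid Y)\le\mathbb E\ln\omega_0+H(Z\mid Y).\tag{8}$$

The parity of $Z_1$ is determined by the first letter of $Y$. Moreover $Z_1>2t$ requires $g_0\ge2t$. So $H(Z_1\mid Y)=O(\delta\eta)$.

For $1\le j<m$, write
$$Z_{j+1}-Z_j=\mathbf 1[x_j\ne x_{j+1}]+2z_j.$$
The event $z_j\ge t\ge1$ requires $2t$ inserted bits inside a segment, and $2t-1$ inserted bits between segments.

We reveal the $z_j$ one segment at a time. Take a segment of length $\ell=\Theta(1/\delta)$, with $\ell\ge4$. Let $V$ list the $z_j$ for its internal gaps and, unless it is the last segment, for the gap following it. Let $T$ be the sum of the entries of $V$. By (2),
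$$\mathbb E[T\mathbf 1_{T\ge2}]\le\mathbb E[T(T-1)]=O(\delta^2).\tag{9}$$

When $T\le1$ there are three types. Type 0 has $T=0$. Type 1 has its nonzero entry inside the segment, and type 2 has it in the following gap.

The information already revealed gives the index $\sigma$ of the run containing the first letter of the segment. For a segment other than the last, guess the type by the following rule.

- Guess 0 if run $\sigma+\ell-1$ has length at least two.
- Otherwise, guess 1 if run $\sigma+\ell+1$ has length at least two.
- Otherwise, guess 2.

Type 0 is always recognized, since the doubled letter lies in run $\sigma+\ell-1$.

In type 1, the doubled letter lies in run $\sigma+\ell+1$. Run $\sigma+\ell-1$ is either wholly inserted or the block of letter $\ell-2$ of the segment. An error requires a third inserted bit, in the irregular gap or next to that letter. This has probability $O(\ell\delta^3)=O(\delta^2)$.

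In type 2, the two runs tested each contain one planted letter. An error requires a second inserted bit in three specified gaps, which has probability $O(\delta^2)$.

For the last segment, the total number of runs of $Y$ determines $T$ unless $g_m\ge2$. Thus, for every segment, the event $\mathcal B$ that $T\ge2$ or the guess is wrong has probability $O(\delta^2)$.

Now assign weights to the possible values of $V$. Spread mass $1-\delta^2$ equally over the vectors of the guessed type. Add mass $\delta^22^{-t-1}\ell^{-t}$ to each vector with sum $t$. There are at most $\ell^t$ such vectors, so the total mass is at most one.

By Gibbs' inequality and (9), the conditional entropy of $V$ is at most
$$\Pr(\text{type 1})\ln\ell+O(\delta^2)+O\big(\ln(1/\delta)\big)\,\mathbb E[(1+T)\mathbf 1_{\mathcal B}]\le\frac{\delta_2}4\ell\ln\ell+O(\delta\eta).$$
Sum over the $N^\circ=O(k)$ segments, and use (8) and Lemma V.2. The result is
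$$\mathbb E\ln\omega_x(Y)\le mu+\frac{\gamma\delta}4\Big(N^\circ-1+S\ln\frac m{N^\circ}\Big)+O(k\delta\eta).$$
The expression in parentheses equals $S\ln\ell^*+S-1+h^*$. ∎

### D. Maximal Entropy and the Shape of the Maximizers

*Proof of Theorem V.1.* If some $s_i>20$, then $\Delta(x)>20>h^*$. Otherwise, with $\bar s=S/N$,
$$\Delta(x)=Nh(S/N)+\bar s\sum_ih(s_i/\bar s)\ge h^*.\tag{10}$$
Lemmas V.3 and V.4 therefore give
$$\min_x\mathbb E\ln\omega_x(Y)=mu+\frac{\gamma\delta}4\min_N\Big\{N-1+S\ln\frac mN\Big\}+O(k\delta\eta),$$
and $x^\circ$ attains this value within the error term.

Replacing $S$ by $(k-1)/\gamma$, and $m$ by $n$ inside the logarithm, changes the result by $O(k\delta\eta)$. Indeed, both minima occur at $N=\Theta(k)$. Also
$$mu=k\ln2-k\delta\ln2+\gamma\delta(k-1)/8+O(k\delta^2).$$
The formula follows from (1).

The same two lemmas show that every maximizer satisfies
$$\Delta(x)\le h^*+O(k\eta).\tag{11}$$
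Now use (7) and $\tilde h(s)\ge(\sqrt s-1)^2$. ∎

**Corollary V.5.** Let $n\to\infty$ with $k\ge2$, and let $x$ be a maximizer.

1. If $k\to\infty$ and $k=o(n)$, then $N\sim k/\gamma$. All but $o(k)$ segments have length $(1+o(1))\gamma n/k$.
2. If $k^2\ln n=o(n)$, then every segment has length $(1+o(1))m/N$.
3. If $k$ is fixed and $n$ is large, then $N$ minimizes $\gamma N-(k-1)\ln N$ over the positive integers.

*Proof.* In the first case $\sum(\sqrt{s_i}-1)^2=o(k)$. This gives the claim about lengths, and the triangle inequality gives $\sqrt N=\sqrt S+o(\sqrt k)$.

In the other cases, (11) reads $\Delta(x)\le h^*+o(1)$. Hence no $s_i$ exceeds $20$, and $N=O(k)$, so $\bar s$ is bounded below. By (10), $\sum h(s_i/\bar s)=o(1)$ and $Nh(S/N)\le h^*+o(1)$. These imply the second and third claims. ∎

## VI. High Deletion Rates and the Autocorrelation Conjecture

In this section letters are signs, with $\mathtt1=+1$ and $\mathtt0=-1$. The autocorrelation coefficient is
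$$\kappa^2(x)=\sum_{r,s=1}^m\binom{r+s-2}{r-1}\binom{2m-r-s}{m-r}\mathbf 1[x_r=x_s].$$
Conjecture IV.4 of [3] states that the alternating strings minimize it.

Let $w=\mathtt{100110}$. Let $x^{(m)}$ consist of the first $\lfloor m/2\rfloor$ letters of $ww\cdots$, followed by the last $\lceil m/2\rceil$ letters of $\cdots ww$.

**Theorem VI.1.** There are $m_0$ and $\varepsilon>0$ such that the following hold for all $m\ge m_0$.

1. $\kappa^2(x^{(m)})<\kappa^2(\mathtt{1010}\cdots)$.
2. If $m\le\varepsilon n$, then $x^{(m)}$ or the length-$m$ prefix of $ww\cdots$ has strictly larger entropy than the alternating strings.

### A. Leakage and Fourier Weights

For a law $P$ on $\{\pm1\}^n$, put $\hat P(I)=\mathbb E_P\prod_{i\in I}y_i$ and $W_j=\sum_{|I|=j}\hat P(I)^2$.

**Lemma VI.2.** Let $V$ be the sum of $\hat P(I)^2$ over any family of sets of size one or two. Then
$$\frac V2-O(V^{3/2})\le D(P\Vert U)\le\frac{W_1+W_2}2+O\Big((W_1+W_2)^{3/2}+\sum_{j\ge3}W_j\Big).$$

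*Proof.* Hypercontractivity [14, Theorem 9.21] gives $\Vert F\Vert_r\le(r-1)\Vert F\Vert_2$ under $U$, for $r\ge2$ and polynomials $F$ of degree at most two.

Let $F=\sum\hat P(I)\prod_{i\in I}y_i$, summed over the family. For small $V$, expanding the exponential gives $\mathbb E_Ue^F=1+V/2+O(V^{3/2})$. The lower bound follows from $D(P\Vert U)\ge\mathbb E_PF-\ln\mathbb E_Ue^F$. For larger $V$ it is trivial.

For the upper bound, write $dP/dU=1+F+G$, where $F$ now contains all terms of degree one and two. For $t\ge-1$,
$$(1+t)\ln(1+t)\le t+t^2/2+O(\min(t^2,|t|^3)).$$
At $t=F+G$, the minimum is at most $8|F|^3+4G^2$. Take expectations. ∎

For $P=P_x$ and $I=\{i_1<\dots<i_j\}$, we have
$$\hat P(I)=\Pr(I\subseteq\pi)\;\mathbb E[x_{s_1}\cdots x_{s_j}\mid I\subseteq\pi],$$
where $s_l$ is the rank of $i_l$ in $\pi$. The first factor is at most $p^j$.

A hypergeometric variable $T$ is distributed as a sum of independent Bernoulli variables [15]. In particular it obeys Chernoff bounds. If its variance is $\sigma^2$, its law is unimodal with largest atom $O((1+\sigma^2)^{-1/2})$. With $\zeta=e^{\mathrm i\pi/3}$, it follows that
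$$|\mathbb E\zeta^{aT}|\le e^{-\sigma^2/2}\quad(6\nmid a),\qquad|\mathbb Ex_{T+1}|^2=O\Big(\frac1{1+\sigma^2}\Big).\tag{12}$$
The second bound uses summation by parts, and holds whenever the partial sums of $x$ are $O(1)$.

**Lemma VI.3.** Suppose that $x$ has partial sums $O(1)$ and that $p\le1/2$. For $j\ge3$,
$$W_j=O\Big(\frac{(mp)^j}{j!}\cdot\frac{j^2\ln^3m}{m^2}\Big).$$
For any $\mathcal E\subseteq[n]$, the pairs meeting $\mathcal E$ contribute $O\big(mp^2\sqrt{|\mathcal E|/n}\,\ln^{3/2}m\big)$ to $W_2$.

*Proof.* For $j\ge2$, choose $\pi$ uniformly, and then a uniform $j$-subset $I$ of $\pi$. Define
$$\xi=\mathbb E[x_{s_1}\mid i_1,i_2,s_2],\qquad v=\mathbb E[\xi^2\mid i_2,s_2].$$
Define $\xi'$ and $v'$ in the same way from the right end of $I$.

Given $i_2$ and $s_2$, the position $i_1$ is uniform on $[i_2-1]$. Put $b=\min(s_2-2,\,i_2-s_2)$. If $b\ge1$ and $i_1$ is also given, then $s_1-1$ is hypergeometric with variance at least $bt(1-t)/2$, where $t=(i_1-1)/(i_2-2)$. Averaging (12) over $i_1$ gives
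$$v=O\Big(\frac{\ln m}{b+1}\Big).$$
This is trivial when $b=0$.

Each of $s_2$ and $i_2-s_2+2$ is distributed as the second element of a uniform $j$-subset of $[M]$. Here $M=m$ and $M=k+j\ge m$, respectively. Such an element equals $r+1$ with probability at most $rj(j-1)/(M(M-1))$. Therefore
$$\mathbb Ev^2,\ \mathbb Ev'^2=O(j^2\ln^3m/m^2).$$

For $j\ge3$, the pairs $(i_1,s_1)$ and $(i_j,s_j)$ are independent given the intermediate positions and ranks. Jensen's inequality gives $W_j\le\binom njp^{2j}\,\mathbb E[vv']$.

Similarly, the pairs meeting $\mathcal E$ contribute at most
$$(mp)^2\,\mathbb E\big[v\mathbf 1_{i_2\in\mathcal E}+v'\mathbf 1_{i_1\in\mathcal E}\big]$$
to $W_2$. Both claims now follow from Cauchy–Schwarz. ∎

### B. Strings of Period Six

Write a zero-sum sequence of period six as $z_s=\sum_{a=1}^5\alpha_a\zeta^{a(s-1)}$. Define
$$A(z)=\int_0^\infty\Big(\sum_a\alpha_ae^{(\zeta^a-1)t}\Big)^2dt,\qquad B(z)=\int_0^\infty\Big(\sum_a|\alpha_a|^2\zeta^ae^{(\zeta^a-1)t}\Big)^2dt.$$
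Both are unchanged by complementation, and $B$ is unchanged by shifts.

For the alternating sequence, $A=B=1/4$. For $z=ww\cdots$, the Appendix gives
$$A=\frac{815}{3276}<\frac14,\qquad B=\frac{1073}{9828}<\frac19.\tag{13}$$

**Lemma VI.4.** Let the first half of $x$ follow $z$, and let its second half follow a shift of $z$. Let $z'$ be the periodic sequence obtained by reading $x$ backwards from its end. As $m\to\infty$ and $p\to0$,
$$W_1=p\,(A(z)+A(z')+o(1)),\qquad W_2=mp^2(B(z)+o(1)).$$
If also $mp=O(1)$, then
$$L_n(x)=\frac p2(A(z)+A(z'))+\frac{mp^2}2B(z)+o(p).\tag{14}$$

*Proof.* Put $\theta=m^{-1/3}$. If a planted position is more than $\theta n$ from $n/2$, its rank lies in the corresponding half of $x$ except with probability $e^{-\Omega(m^{1/3})}$. For such positions we may replace $x$ by the relevant periodic sequence. The total error is $o(p)$ in $W_1$ and $o(mp^2)$ in $W_2$.

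We have $\hat P(\{i\})=p\,\mathbb Ex_{T+1}$, where $T$ is hypergeometric with variance $\Theta(p\min(i-1,n-i))$. By (12), the positions within $\theta n$ of the middle contribute $O(\theta p)$ to $W_1$.

If $pi\to t$, then $T$ converges to a Poisson variable of mean $t$. So $\mathbb E\zeta^{aT}\to e^{(\zeta^a-1)t}$. The first bound in (12) permits dominated convergence. The left half thus contributes $p(A(z)+o(1))$, and the right half contributes $p(A(z')+o(1))$.

For $W_2$, discard the pairs with a member within $\theta n$ of $0$, $n/2$ or $n$. By Lemma VI.3 this costs $o(mp^2)$. For the remaining pairs, expand $x_{s_1}x_{s_2}$ into terms proportional to $\zeta^{as_1+bs_2}$.

Suppose that $6\nmid a+b$, and condition on $s_2-s_1$. Except with probability $e^{-\Omega(\theta m)}$, the variable $s_1-1$ is then hypergeometric with variance $\Omega(\theta m)$. The term is negligible by (12).

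Suppose that $6\mid a+b$. The term is a multiple of $\zeta^b\mathbb E\zeta^{bT}$, where $T=s_2-s_1-1$ is hypergeometric. If the positions lie in different halves, its variance is $\Omega(\theta m)$, and the term is again negligible. If they lie in the same half, the multiple is $|\alpha_b|^2$ and the variance is $\Theta(p(i_2-i_1-1))$. The Poisson limit and dominated convergence give
$$W_2=p^4\cdot n\cdot p^{-1}(B(z)+o(1)).$$

If $mp=O(1)$, Lemma VI.3 gives $\sum_{j\ge3}W_j=O(mp^3\ln^3m)=o(p)$. Lemma VI.2 now gives (14). ∎

### C. Comparison with the Alternating Strings

*Proof of Theorem VI.1.* The reversal of $w$ is its complement. So both ends of $x^{(m)}$ have the constant $A$ of (13).

For the first claim, define
$$Q(x)=\int_0^1\Big(\sum_{s=1}^mx_s\binom{m-1}{s-1}t^{s-1}(1-t)^{m-s}\Big)^2dt.$$
The beta integral and the identity $\mathbf 1[x_r=x_s]=(1+x_rx_s)/2$ give
$$\kappa^2(x)=\frac{2m-1}2\binom{2m-2}{m-1}(1+Q(x)).$$
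For fixed $x$ and $n\to\infty$, the hypergeometric laws converge to binomial laws, and so $W_1/p\to mQ(x)$. Lemma VI.4 places no restriction on how fast $n$ grows. It follows that
$$mQ(x^{(m)})\to\frac{815}{1638},\qquad mQ(\mathtt{1010}\cdots)\to\frac12=\frac{819}{1638}.$$

For the second claim, it suffices to consider sequences with $m\to\infty$ and $p\to0$. Fix a large constant $K$. If $mp\le K$, then (13) and (14) show that $x^{(m)}$ eventually leaks less than the alternating strings.

Suppose that $mp=np^2>K$. Divide $[n]$ into intervals with lengths $b$ between $\lfloor K/p^2\rfloor$ and twice this number.

Let $x$ be the prefix of $ww\cdots$, and condition on the numbers of planted letters in all the intervals. By convexity of divergence, $L_n(x)$ is at most the expected sum of the leakages of the intervals.

An interval contains $(1+o(1))pb$ planted letters, except with probability smaller than every power of $p$. In the exceptional case its leakage is at most $b\ln2$. Otherwise (14) bounds it by $C_0p+(B/2+o(1))bp^3$, with $C_0$ independent of $K$. Hence
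$$L_n(x)\le\Big(\frac1{18}+\frac{C_0}K+o(1)\Big)np^3.$$

For an alternating string and $i<i'$,
$$\hat P(\{i,i'\})=-\Pr(i,i'\in\pi)\;\mathbb E(-1)^T,$$
where $T$ counts the planted letters between the two positions, given that both are planted. Uniformly for $i'-i\le1/p$, this equals $-(1+o(1))p^2e^{-2p(i'-i)}$.

Apply the lower bound of Lemma VI.2 to the marginal law of each interval, using these pairs. Subadditivity of entropy gives
$$L_n(\mathtt{1010}\cdots)\ge\Big(\frac{1-e^{-4}}8-o(1)\Big)np^3.$$
For large $K$ this exceeds the preceding bound. ∎

**Corollary VI.5.** There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and all $n>m$, the alternating strings maximize $H_n$ if and only if $n-m\le2$.

*Proof.* They are maximizers for $k=1$ by [4], [5], and for $k=2$ by [6, Theorem 2.2].

If $k\ge3$ and $\delta$ is small, then $S\ge1.9$. An alternating string has $\Delta=\tilde h(S)$. By (7), $h^*\le0.005$ for $1.9\le S\le2$, and $h^*\le1/3$ for $S>2$. Since $h(1.9)>0.3$ and $h(2)>0.38$, we have $\tilde h(S)-h^*=\Omega(k)$. This contradicts (11) for a maximizer once $\delta$ is below an absolute constant.

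If $p$ is small, apply Theorem VI.1. In the remaining range, apply Theorem IV.1 with $q=2$ and $\ell=m$. ∎

## VII. Concluding Remarks

At constant deletion rates, the least informative outputs cannot follow a fixed periodic pattern for long. At low rates we have described how they depart from the alternating string. Their shape at intermediate rates remains open, as does the question of whether the logarithm in Theorem IV.1 is necessary.

At high rates, we have not shown that $815/1638$ is the least possible limit of $mQ(x)$, so the true minimizers of $\kappa^2$ are still unknown. We have also not estimated $m_0$. Finding the shortest counterexample to the autocorrelation conjecture would be of interest.

## Appendix: Evaluation of (13)

For $z=ww\cdots$ we have
$$3\alpha_1=\zeta^2,\qquad3\alpha_2=1-\zeta^2,\qquad3\alpha_3=1,\qquad\alpha_{-a}=\overline{\alpha_a},$$
with indices taken modulo six. Integration gives
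$$A=\sum_{a,b}\frac{\alpha_a\alpha_b}{2-\zeta^a-\zeta^b},\qquad B=\sum_{a,b}\frac{|\alpha_a|^2|\alpha_b|^2\zeta^{a+b}}{2-\zeta^a-\zeta^b}.$$
Group the 25 ordered pairs under swapping and simultaneous negation.

| Class | Number of pairs | Contribution to $9A$ | Contribution to $81B$ |
|---|---|---|---|
| $(1,-1)$ | 2 | $2$ | $2$ |
| $(1,1)$ | 2 | $1/2$ | $-1$ |
| $(2,-2)$ | 2 | $2$ | $6$ |
| $(2,2)$ | 2 | $3/2$ | $0$ |
| $(3,3)$ | 1 | $1/4$ | $1/4$ |
| $(1,2)$ | 4 | $-12/7$ | $-24/7$ |
| $(1,-2)$ | 4 | $-3$ | $3$ |
| $(1,3)$ | 4 | $-8/7$ | $-2/7$ |
| $(2,3)$ | 4 | $24/13$ | $30/13$ |
| Total | 25 | $815/364$ | $3219/364$ |

## References

[1] A. Atashpendar, A. W. Roscoe and P. Y. A. Ryan, "Information leakage due to revealing randomly selected bits," *Security Protocols XXIII*, pp. 325–341, 2015.

[2] A. Atashpendar, M. Beunardeau, A. Connolly, R. Géraud, D. Mestel, A. W. Roscoe and P. Y. A. Ryan, "From clustering supersequences to entropy minimizing subsequences for single and double deletions," arXiv:1802.00703.

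[3] A. Atashpendar, D. Mestel, A. W. Roscoe and P. Y. A. Ryan, "A proof of entropy minimization for outputs in deletion channels via hidden word statistics," arXiv:1807.11609.

[4] A. Atashpendar, "From information theory puzzles in deletion channels to deniability in quantum cryptography," arXiv:2003.11663.

[5] S. Singhvi, O. Sabary, D. Bar-Lev and E. Yaakobi, "Conditional entropies of $k$-deletion/insertion channels," *IEEE Trans. Inf. Theory*, vol. 71, pp. 6503–6516, 2025.

[6] H. Ma and W. Zhang, "Maximal input entropy for binary two-deletion and two-insertion channels," arXiv:2611.01064.

[7] P. Flajolet, W. Szpankowski and B. Vallée, "Hidden word statistics," *J. ACM*, vol. 53, 2006.

[8] S. Janson and W. Szpankowski, "Hidden words statistics for large patterns," arXiv:2003.09584.

[9] Y. Kanoria and A. Montanari, "Optimal coding for the deletion channel with small deletion probability," arXiv:1104.5546.

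[10] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234.

[11] N. Holden and R. Lyons, "Lower bounds for trace reconstruction," *Ann. Appl. Probab.*, vol. 30, 2020.

[12] D. Ornstein and L. Sucheston, "An operator theorem on $L_1$ convergence to zero with applications to Markov kernels," *Ann. Math. Statist.*, vol. 41, 1970.

[13] S. R. Foguel, "More on the 'zero-two' law," *Proc. Amer. Math. Soc.*, vol. 61, 1976.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, 1982.
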